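# A short proof, and a correction, of the small-diffusion fragmentation rule in a patchy environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a logistic population on a chain of $N$ patches and ask which allocation of a fixed amount of resources maximizes its size at equilibrium. For small diffusion and $N\ge3$, Nagahara, Lou and Yanagida found an explicit fragmented pattern. We give a short proof that this pattern, up to reflection, beats each fixed competitor when the diffusion rate is small enough. One identity for the effect of attaching three patches replaces their high-order recurrence relations. Their theorem also asserts that the pattern is an exact maximizer for all small diffusion rates. We prove this when $3\mid N$ or $N\in\{4,5,7\}$, and disprove it for every other $N$. For all $N\ge3$ and small diffusion, the exact maximizers have the predicted support, and their weights tend to the predicted ones as diffusion vanishes. Short proofs for large diffusion and for two patches are included.

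**Keywords** Logistic equation · Patch model · Total population · Fragmentation · Adjoint equation

**Mathematics Subject Classification** 39A12 · 49J15 · 92D25

## 1 Introduction

A species that disperses through an uneven habitat can reach a larger population than it would without dispersal. How much larger depends on where the resources are placed. We study the best placement on a chain of patches $\Omega=\{1,\dots,N\}$, $N\ge2$, for the model

$$
\frac{du_i}{dt}=u_i(m_i-u_i)+\delta\Delta u_i,\qquad \Delta u_i:=u_{i-1}+u_{i+1}-2u_i, \tag{1.1}
$$

with reflecting ends $u_0=u_1$ and $u_{N+1}=u_N$. Here $\delta>0$ is the diffusion rate. For a given total $m>0$, the resource distribution belongs to

$$
\mathcal M:=\{\mathbf m=(m_1,\dots,m_N): m_i\ge0,\ m_1+\dots+m_N=m\}.
$$

It is classical (Takeuchi 1989) that (1.1) has exactly one positive equilibrium. This equilibrium solves

$$
u_i(u_i-m_i)=\delta\Delta u_i,\qquad i\in\Omega, \tag{1.2}
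$$

and the quantity to be maximized is $U(\mathbf m,\delta):=\sum_i u_i$.

For the reaction-diffusion counterpart, Lou (2006) showed that heterogeneity increases the total population, and Ding et al. (2010) studied the associated control problem. Optimal resources are of bang-bang type (Nagahara and Yanagida 2018; Mazari et al. 2022). They concentrate on an interval when diffusion is large (Mazari et al. 2020) and fragment when it is small (Mazari and Ruiz-Balet 2021). Heo and Lee (2025) analyze the one-dimensional problem by decomposing it into blocks.

The closest work is Nagahara, Lou and Yanagida (2021), cited below as NLY, where the patterns for (1.2) were discovered. The central result there, Theorem 2, concerns small $\delta$. Its proof expands the equilibrium in powers of $\delta^{1/4}$ to an order that grows with $N$, and follows the coefficients through two systems of nonlinear recurrences. We know of no other proof. Our purpose is to give an elementary one. The only result we take without proof is the existence and uniqueness of the positive equilibrium.

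Several ideas are borrowed. The leading coefficient $F$ below, its estimation by the Cauchy–Schwarz inequality, and the comparison with a periodic equilibrium come from NLY. Adjoint equations are standard in this subject (Ding et al. 2010). Convexity for large diffusion is the method of Mazari et al. (2020). Changing the equilibrium first and reading off the resources afterwards is used in NLY (Sect. 5) and by Heo and Lee (2025).

## 2 Main results

The theorems are numbered as in NLY.

**Theorem 1** (Large $\delta$). *For all sufficiently large $\delta$, depending on $N$ and $m$, the maximizers of $U(\cdot,\delta)$ on $\mathcal M$ are exactly $(m,0,\dots,0)$ and $(0,\dots,0,m)$.*

For small $\delta$ we use three blocks,

$$
P=(0,w,0),\qquad Z=(0),\qquad Q=(0,w',0,w',0),\qquad w':=\frac{(1+\sqrt2)^2}{8}\,w<w .
$$

Juxtaposition denotes concatenation. For $p\ge1$, a *pattern* is a distribution

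$$
\begin{cases}
P^p & \text{if } N=3p,\\
P^aZP^b,\quad a+b=p, & \text{if } N=3p+1,\\
P^aQP^b,\quad a+b=p-1, & \text{if } N=3p+2,
\end{cases}
$$

where $a,b\ge0$ and $w$ is chosen to make the total equal to $m$. Thus $w=m/p$ in the first two cases. In the third, $w=4m/\{4(p-1)+(1+\sqrt2)^2\}$, and $w,w'$ are the numbers $m_*,m^*$ of NLY.

A pattern is *balanced* if $N=3p$ or $|a-b|\le1$. There is one balanced pattern up to reflection, and reflection does not change $U$. The balanced patterns are exactly the distributions listed in Theorem 2 of NLY.

**Theorem 2** (Small $\delta$). *Let $N\ge3$, and let $\mathbf m^\circ$ be a balanced pattern.*

(i) *If $\tilde{\mathbf m}\in\mathcal M$ is not a balanced pattern, then $U(\mathbf m^\circ,\delta)>U(\tilde{\mathbf m},\delta)$ for all sufficiently small $\delta$, depending on $\tilde{\mathbf m}$.*

*Moreover, there is $\delta_0=\delta_0(N,m)>0$ such that the following hold for $0<\delta<\delta_0$.*

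(ii) *Every maximizer of $U(\cdot,\delta)$ on $\mathcal M$ has the same support as a balanced pattern, and its distance from that pattern tends to zero as $\delta\to0$.*

(iii) *If $3\mid N$ or $N\in\{4,5,7\}$, the maximizers on $\mathcal M$ are exactly the balanced patterns.*

(iv) *For every other $N$, the pattern $\mathbf m^\circ$ is not a local maximizer, even among the elements of $\mathcal M$ with the same support.*

**Remark 1.** Let $p^*$ be the smallest positive entry of $\mathbf m^\circ$, and let $\mathcal M_\eta\subset\mathcal M$ consist of the distributions whose positive entries are at least $\eta$. As printed, Theorem 2 of NLY says that for each $\eta\in(0,p^*]$ the balanced patterns are the maximizers on $\mathcal M_\eta$ once $\delta<\delta_{N,m,\eta}$.

Part (iii) proves this for the values of $N$ listed there. Part (iv) shows that it is false for all other $N$ whenever $\eta<p^*$, so the printed statement needs a correction. The argument in NLY compares expansions of fixed distributions, and the conclusion it addresses is (i), which is their Remark 1. Part (ii) is the corrected statement with a threshold independent of the competitor. Since we impose no lower bound $\eta$, parts (iii) and (iv) also decide the conjecture in their Sect. 8.

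**Theorem 3** (Two patches). *If $N=2$, then for every $\delta>0$ the maximizers on $\mathcal M$ are exactly $(m,0)$ and $(0,m)$.*

Section 3 collects elementary estimates, and Sect. 4 proves Theorems 1 and 3. Sections 5 and 6 prove Theorem 2(i), and replace Sects. 6 and 7 and the Appendix of NLY. Section 7 proves the uniform statements (ii)–(iv). We close with some comments in Sect. 8.

## 3 Preliminaries

Put $\varepsilon:=\sqrt\delta$. As $\delta\to0$, we write $X\sim Y$ if $X/Y\to1$, and $X\asymp Y$ if $cY\le X\le CY$ with positive constants independent of $\delta$.

Dividing (1.2) by $u_i$ and summing gives the known identity (NLY, (3.5))

$$
U-m=\delta\sum_{i=1}^{N-1}\frac{(u_{i+1}-u_i)^2}{u_iu_{i+1}}. \tag{3.1}
$$

The linearization of (1.2) is the symmetric matrix $L=\operatorname{diag}(2u_i-m_i)-\delta\Delta$. Since $(Lu)_i=u_i^2>0$, the matrix $L\operatorname{diag}(u_i)$ is strictly diagonally dominant, so $L$ is invertible. Hence $U$ is smooth in $\mathbf m$ and attains its maximum on $\mathcal M$. Differentiating (1.2) gives

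$$
\frac{\partial U}{\partial m_i}=u_iz_i,\qquad\text{where } Lz=\mathbf 1:=(1,\dots,1). \tag{3.2}
$$

Call patch $i$ a *peak* if $m_i>0$, and *empty* otherwise. With $m_0=m_1$ and $m_{N+1}=m_N$, define

$$
F_i(\mathbf m):=\begin{cases}\sqrt{m_{i-1}+m_{i+1}}&\text{if } m_i=0,\\ 0&\text{if } m_i>0,\end{cases}
\qquad F:=\sum_{i\in\Omega}F_i .
$$

**Lemma 1.** *Suppose that $\delta\to0$ and $\mathbf m\to\mathbf m^0$ in $\mathcal M$. Then $u\to\mathbf m^0$ and*

$$
\limsup\ (u_i-m_i)/\varepsilon\le F_i(\mathbf m^0).
$$

*If $\mathbf m=\mathbf m^0$ is fixed, then $(u_i-m_i)/\varepsilon\to F_i(\mathbf m^0)$.*

*Proof.* At a maximum of $u$ we have $\Delta u_i\le0$, so $\max_i u_i\le m$. Equation (1.2) also gives

$$
-2\delta\le u_i-m_i\le\varepsilon\sqrt{u_{i-1}+u_{i+1}}, \tag{3.3}
$$

because $(u_i-m_i)^2\le u_i(u_i-m_i)$ when $u_i\ge m_i$. Hence $u\to\mathbf m^0$. If $m_i^0>0$, then $u_i-m_i=\delta\Delta u_i/u_i=O(\delta)$. If $m_i^0=0$, the upper bound follows from (3.3), and when $m_i=0$ we have $u_i/\varepsilon=\sqrt{\Delta u_i}\to F_i(\mathbf m^0)$. $\square$

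In a pattern, call an empty patch next to a peak a *shoulder*. The only other empty patch is $Z$. Let $\nu\in\{1,2\}$ be its number of neighbors. For a fixed pattern, substituting $u=\mathbf m+O(\varepsilon)$ in (1.2) gives

$$
u_i=\begin{cases}
m_i+O(\delta)&\text{at a peak},\\
\varepsilon F_i(\mathbf m)+O(\delta)&\text{at a shoulder},\\
(1+o(1))(\nu\sqrt w)^{1/2}\delta^{3/4}&\text{at } Z.
\end{cases} \tag{3.4}
$$

The last line follows from the second, since $u_i(u_i+\nu\delta)\sim\nu\sqrt w\,\delta^{3/2}$ at $Z$.

**Lemma 2.** *Let $T$ be a tridiagonal matrix of fixed size, with off-diagonal entries $-\delta$ and diagonal entries $T_{ii}\sim d_i$, where $d_i/\delta\to\infty$. Then $T$ is invertible for small $\delta$, and*

$$
(T^{-1})_{ij}=(T^{-1})_{ji}\sim\frac{\delta^{j-i}}{d_i\cdots d_j}\quad(i\le j),\qquad (T^{-1}\mathbf 1)_i\sim\frac1{d_i}.
$$

*Proof.* Dividing row $i$ by $d_i$ produces a matrix that tends to the identity. So each principal minor is asymptotic to the product of its $d_i$. Cramer's rule gives the classical formula

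$$
(T^{-1})_{ij}=\delta^{j-i}\det T_{<i}\,\det T_{>j}/\det T,
$$

where $T_{<i}$ and $T_{>j}$ are the principal submatrices on the indicated indices. This proves the first claim. Summing over $j$ proves the second. $\square$

## 4 Large $\delta$ and two patches: Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Put $h=1/\delta$ and $S_k=\sum_{i\le k}u_i(u_i-m_i)$. Then (1.2) is equivalent to

$$
u_{k+1}-u_k=hS_k\quad(1\le k<N),\qquad S_N=0.
$$

At $h=0$ this has the solution $u\equiv m/N$. The Jacobian there is invertible, since a kernel vector must be a constant $c$, and the last equation gives $cm=0$. By the implicit function theorem and uniqueness of the equilibrium, $u$ is smooth in $(h,\mathbf m)$ up to $\{0\}\times\mathcal M$. By (3.1),

$$
\delta(U-m)=\sum_{k<N}\frac{S_k^2}{u_ku_{k+1}}\longrightarrow H(\mathbf m):=\sum_{k<N}\Big(m_1+\dots+m_k-\frac{km}{N}\Big)^2
$$

in $C^2(\mathcal M)$. The partial sums are affine coordinates on $\mathcal M$, so $H$ has a positive definite Hessian. For large $\delta$, therefore, $U$ is strictly convex and is maximized only at vertices. Moving all resources from patch $j$ to patch $j+1$ changes $H$ by $m^2(2j-N)/N$, which increases strictly with $j$. Thus only the two end vertices can be maximizers, and they give the same $U$ by reflection. $\square$

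*Proof of Theorem 3.* By symmetry assume $t:=u_1/u_2\ge1$. From (3.1) and (1.2),

$$
U=m+\delta(t+t^{-1}-2),\qquad m_1-m_2=U\,\frac{t-1}{t+1}+\delta(t-t^{-1}).
$$

Both expressions increase strictly with $t\ge1$. Hence $U$ increases strictly with $|m_1-m_2|$. $\square$

## 5 The leading term of the total population

By Lemma 1, $U(\mathbf m,\delta)=m+\varepsilon F(\mathbf m)+o(\varepsilon)$ for fixed $\mathbf m$. We maximize $F$ for the three residues of $N$ at once.

**Proposition 1.** *For $N\ge3$, the maximizers of $F$ on $\mathcal M$ are exactly the patterns.*

*Proof.* Cut the chain between every two adjacent empty patches. Consider a resulting piece with $n$ patches, $k$ of them empty, and total resource $\mu$. Write its contribution to $F$ as $\sqrt{\gamma\mu}$, with $\gamma=0$ if $\mu=0$, and define its *loss* as $\ell:=4n-3\gamma$. By the Cauchy–Schwarz inequality over the pieces,

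$$
F^2\le m\sum\gamma=\frac m3\Big(4N-\sum\ell\Big), \tag{5.1}
$$

with equality exactly when the $\mu$ are proportional to the $\gamma$. Three kinds of piece can be computed directly:

- $(0,x,0)$ has $\gamma=4$ and $\ell=0$.
- $(0)$ has $\gamma=0$ and $\ell=4$.
- $(0,x,0,y,0)$ contributes $\sqrt x+\sqrt y+\sqrt{x+y}$. So $\gamma\le(1+\sqrt2)^2$ and $\ell\ge11-6\sqrt2$, with equality exactly when $x=y$. Note that $2<11-6\sqrt2<4$.

We claim that every other piece has $\ell>4$. Such a piece has $n\ge2$. If $k\le1$, then $\gamma\le1$ and $\ell\ge5$. If $k\ge2$, summing over the empty patches of the piece gives

$$
\gamma\mu\le k\sum(m_{i-1}+m_{i+1})\le2k\mu .
$$

Equality on the right forces the piece to alternate as $(0,x,0,y,\dots,0)$. The first two summands $x$ and $x+y$ then differ, so the left inequality is strict. Hence $\gamma<2k$. No two empty patches in the piece are adjacent, so $n\ge2k-1$. If $n\ge2k$, then $\ell>2k\ge4$. If $n=2k-1$, the piece alternates and is not on the list, so $k\ge4$ and $\ell>2k-4\ge4$. This proves the claim.

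Patterns give equality in (5.1) and have total loss at most $4$. A distribution that does at least as well must therefore consist of pieces $(0,x,0)$ and at most one piece of the other two listed kinds. The residue of $N$ modulo $3$ determines which kind occurs. Its total loss is then at least that of a pattern, so equality must hold throughout. The equality conditions give exactly the weights $w$ and $w'$. $\square$

## 6 Position of the exceptional block: Proof of Theorem 2(i)

Fix $w>0$. Let $C$ be $Z$ or $Q$, and set

$$
\sigma:=\tfrac34\ \text{ if } C=Z,\qquad \sigma:=1\ \text{ if } C=Q .
$$

Write $U_{a,b}$ for the total population of the chain $P^aCP^b$, and $U_P$ for that of an isolated block $P$. We call $P^a$ and $P^b$ the *arms*. The next result says that attaching a block always produces a gain, and that the gain is much larger on a shorter arm.

**Proposition 2.** *If $a+b\ge1$, then*

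$$
U_{a,b+1}-U_{a,b}-U_P\asymp\delta^{4b+\sigma}.
$$

*Proof.* Number the patches so that $C$ ends at $0$, and put $n=3b$. Let $u$ be the equilibrium of $P^aCP^{b+1}$. Let $v$ be the equilibrium after the link between $n$ and $n+1$ is removed. We must estimate $\sum_i(u_i-v_i)$.

Let $\bar u$ be the equilibrium of an isolated $P$, and let $\bar z$ be its adjoint vector from (3.2). Both are symmetric, so their $3$-periodic extensions satisfy

$$
\bar u_i(\bar u_i-m_i)=\delta\Delta\bar u_i,\qquad (2\bar u_i-m_i)\bar z_i-\delta\Delta\bar z_i=1\qquad(1\le i\le n+3).
$$

Each takes equal values at $3j$ and $3j+1$. Also, $v=\bar u$ on the detached block.

*Step 1: an exact identity.* Let $T=\operatorname{diag}(u_i+v_i-m_i)-\delta\Delta$ on the whole chain, and let $z=T^{-1}\mathbf 1$. Lemma 2 applies by (3.4). Subtracting the equations for $u$ and $v$, we see that $T(u-v)$ equals $\delta(v_{n+1}-v_n)$ at $n$, the negative of this at $n+1$, and zero elsewhere. Since $T$ is symmetric and $v_{n+1}=\bar u_n$,

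$$
\sum_i(u_i-v_i)=\delta\,(\bar u_n-v_n)(z_n-z_{n+1}). \tag{6.1}
$$

*Step 2: the first factor.* On the right arm put $d_i=w$ at peaks and $d_i=2\varepsilon\sqrt w$ at shoulders. By (3.4), each of $2u_i-m_i$, $2v_i-m_i$ and $2\bar u_i-m_i$ is asymptotic to $d_i$. Set

$$
\pi_0:=1,\qquad \pi_i:=\frac{\delta^i}{d_1\cdots d_i},\qquad\text{so that } \pi_n\asymp\delta^{2b}.
$$

The difference $e=\bar u-u$ solves $(\bar u_i+u_i-m_i)e_i=\delta\Delta e_i$ for $1\le i\le n+3$, with a reflecting right end. Regard $\delta e_0$ as a source at patch $1$. Lemma 2 then gives $e_i\sim e_0\pi_i$. The same argument applies to $\bar u-v$ on $1\le i\le n$. By (3.4) and $w'<w$, both differences are $\asymp\varepsilon$ at patch $0$. Hence

$$
\bar u_i-u_i\asymp\varepsilon\pi_i\quad(0\le i\le n+3),\qquad \bar u_i-v_i\asymp\varepsilon\pi_i\quad(0\le i\le n). \tag{6.2}
$$

*Step 3: the second factor.* For $1\le i\le n+3$, the difference $y=z-\bar z$ solves

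$$
(u_i+v_i-m_i)y_i-\delta\Delta y_i=s_i:=(2\bar u_i-u_i-v_i)\bar z_i .
$$

Since $\bar z_i\sim1/d_i$, (6.2) gives $0\le s_i=O(\pi_i)$. At patch $0$, Lemma 2 gives $z_0\sim1/(u_0+v_0)$ and $\bar z_0\sim1/(2\varepsilon\sqrt w)$. By (3.4) and $w'<w$,

$$
y_0\asymp\delta^{\sigma-3/2}\ge1/\varepsilon .
$$

Let $G$ be the inverse of the restriction of $T$ to $\{1,\dots,n+3\}$. Then

$$
y_i=\delta G_{i1}y_0+\sum_jG_{ij}s_j .
$$

By Lemma 2, $G$ has positive entries and $\delta G_{i1}\sim\pi_i$. For $j\le i$ we have $G_{ij}\pi_j\sim\pi_i/d_j$. For $j>i$ we have $G_{ij}=O(1/\varepsilon)$ and $\pi_j\le\pi_i$. So the sum is nonnegative and $O(\pi_i/\varepsilon)$, and therefore $y_i\asymp y_0\pi_i$. As $\bar z_n=\bar z_{n+1}$ and $\pi_{n+1}=o(\pi_n)$,

$$
z_n-z_{n+1}=y_n-y_{n+1}\asymp\delta^{\sigma-3/2}\pi_n .
$$

Substituting this and (6.2) in (6.1) gives $\sum_i(u_i-v_i)\asymp\delta^\sigma\pi_n^2\asymp\delta^{4b+\sigma}$. $\square$

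*Proof of Theorem 2(i).* If $\tilde{\mathbf m}$ is not a pattern, apply Lemma 1 and Proposition 1. To compare patterns, let $a<b$. By Proposition 2 and reflection, attaching a block to $P^aCP^b$ gains $\asymp\delta^{4a+\sigma}$ on the left and $\asymp\delta^{4b+\sigma}$ on the right. Hence $U_{a+1,b}>U_{a,b+1}$ for small $\delta$. Finitely many such moves take any unbalanced pattern to a balanced one. $\square$

## 7 Exact maximizers: Proof of Theorem 2(ii)–(iv)

It suffices to argue along an arbitrary sequence $\delta\to0$, passing to subsequences when needed.

### 7.1 The support

**Lemma 3.** *Let $\mathbf m$ maximize $U(\cdot,\delta)$ on $\mathcal M$, and suppose that $\mathbf m\to\mathbf m^0$ as $\delta\to0$. Then $\mathbf m^0$ is a pattern, and $\mathbf m$ eventually has the same support as $\mathbf m^0$. If $N=3p+1\ge7$, the block $Z$ is not at an end.*

*Proof.* We have $\sum_i(u_i-m_i)/\varepsilon\ge F(\mathbf m^\circ)+o(1)$. By Lemma 1 and Proposition 1, $\mathbf m^0$ is a pattern and $(u_i-m_i)/\varepsilon\to F_i(\mathbf m^0)$ for every $i$. At a shoulder of $\mathbf m^0$, (1.2) gives $u_i(u_i-m_i)\sim\delta F_i(\mathbf m^0)^2$. Hence $u_i\sim u_i-m_i\sim\varepsilon F_i(\mathbf m^0)$ there.

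Suppose $N=3p+1$. By (3.3) and the Cauchy–Schwarz inequality, the $2p$ shoulders contribute at most

$$
\varepsilon\sqrt{2p\cdot2U}=2\varepsilon\sqrt{pm}+O(\delta)
$$

to $U-m$. The peaks contribute $O(\delta)$. Let $\nu$ and $\nu^\circ$ count the neighbors of $Z$ in $\mathbf m^0$ and $\mathbf m^\circ$, so that $\nu\le\nu^\circ$. At the patch $Z$ of $\mathbf m^0$ we obtain

$$
u_i-m_i\ge(1+o(1))(\nu^\circ\sqrt w)^{1/2}\delta^{3/4},\qquad
u_i(u_i-m_i)\le(1+o(1))\,\nu\sqrt w\,\delta^{3/2}.
$$

The first inequality follows from $U\ge U(\mathbf m^\circ,\delta)$ and (3.4), and the second from (1.2). Together they force $\nu=\nu^\circ$, which equals $2$ if $p\ge2$. They also force $u_i\sim u_i-m_i\asymp\delta^{3/4}$.

Thus $m_i=o(u_i)$ and $u_i/\delta\to\infty$ wherever $m_i^0=0$. By (3.2) and Lemma 2,

$$
\frac{\partial U}{\partial m_i}\sim\frac{u_i}{2u_i-m_i}\longrightarrow
\begin{cases}1&\text{if } m_i^0>0,\\ 1/2&\text{if } m_i^0=0.\end{cases}
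$$

Any resource outside the support of $\mathbf m^0$ could therefore be moved profitably to a peak, so there is none. $\square$

This proves (ii) and (iii) for $N=4$, where both patterns are balanced and have a single peak. From now on $N\ne4$, and we consider only patterns in which $Z$ is not at an end.

### 7.2 Peak populations as coordinates

The empty patches of such a pattern form runs. There is a single patch at each end, and there are runs of two patches, which we call *junctions*. If $3\nmid N$, there is also one *exceptional run*: the middle patch of $Q$, or $Z$ with its two neighbors.

We take the populations $\mathbf x=(x_1,\dots,x_n)$ at the peaks, from left to right, as coordinates. In these coordinates only consecutive peaks interact.

**Lemma 4.** *For $\mathbf x$ in a compact subset of $(0,\infty)^n$ and small $\delta$, exactly one distribution with the given support has peak populations $\mathbf x$. Its total population $V$ and total resource $M$ are*

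$$
\begin{aligned}
V(\mathbf x)&=\sum_jf(x_j)+\delta\sum_{\rm junctions}K(x_j,x_{j+1})+R,\\
M(\mathbf x)&=\sum_jg(x_j)+\delta^2\sum_{\rm junctions}\tilde K(x_j,x_{j+1})+\tilde R.
\end{aligned} \tag{7.1}
$$

*Here $f(x)=x+2\varepsilon\sqrt x-\delta+O(\varepsilon^3)$ and $g(x)=x+2\delta+O(\varepsilon^3)$. The functions $K,\tilde K$ are symmetric and satisfy*

$$
K\asymp(x-y)^2,\qquad \frac{\partial_xK}{x-y}\asymp1,\qquad \tilde K=O(|x-y|^2),\qquad \partial_x\tilde K=O(|x-y|). \tag{7.2}
$$

*The terms $R,\tilde R$ vanish if $3\mid N$. Otherwise they are symmetric functions of the two peak values $x,y$ bordering the exceptional run, with $\tilde R=O(\varepsilon^3)$ and*

$$
R=\begin{cases}
\delta^{3/4}(\sqrt x+\sqrt y)^{1/2}+O(\delta)&\text{if } C=Z,\\
\varepsilon(\sqrt{x+y}-\sqrt x-\sqrt y)+O(\varepsilon^3)&\text{if } C=Q.
\end{cases}
$$

*The estimates for $f,g,R,\tilde R$ may be differentiated in the peak values.*

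*Proof.* On each run we solve $u_i^2=\delta\Delta u_i$ with the bordering peak values prescribed. The maximum principle allows at most one positive solution. Substitute $u_i=\varepsilon r_i$ at shoulders and $u_i=\delta^{3/4}r_i$ at $Z$. At $\delta=0$, the equations say that $r_i^2$ is the sum of the adjacent peak values at a shoulder, and that $r_i^2=r_{i-1}+r_{i+1}$ at $Z$. This system is triangular, with an invertible Jacobian at its positive solution. The implicit function theorem gives a solution that is smooth in the peak values and in $\varepsilon$ (in $\delta^{1/4}$ for the run containing $Z$).

In a junction between peaks $x$ and $y$, the value next to $x$ satisfies $A(x,y)^2=\delta\{x+A(y,x)-2A(x,y)\}$. Hence

$$
A(x,y)=\varepsilon\sqrt x+\delta\big(\tfrac12\sqrt{y/x}-1\big)+O(\varepsilon^3).
$$

An end patch has the value $A(x,x)$. The middle patch of $Q$ has the value $\varepsilon\sqrt{x+y}-\delta+O(\varepsilon^3)$. Up to $O(\delta)$, the run containing $Z$ has the values $\varepsilon\sqrt x$, $\delta^{3/4}(\sqrt x+\sqrt y)^{1/2}$ and $\varepsilon\sqrt y$. At a peak, (1.2) determines the resource as $m_i=u_i+2\delta-\delta(u_{i-1}+u_{i+1})/u_i>0$.

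Put $D(x,y)=\{A(x,y)-A(x,x)\}/\delta$. Summation gives (7.1) with

$$
\begin{aligned}
f(x)&=x+2A(x,x),& K&=D(x,y)+D(y,x),\\
g(x)&=x+2\delta-2\delta A(x,x)/x,\qquad& \tilde K&=-D(x,y)/x-D(y,x)/y,
\end{aligned}
$$

and with the stated corrections $R,\tilde R$ from the exceptional run.

Both $K$ and $\tilde K$ are smooth up to $\varepsilon=0$, symmetric, and zero on $x=y$. They are therefore smooth multiples of $(x-y)^2$. At $\varepsilon=0$,

$$
K=\frac{(\sqrt x-\sqrt y)^2}{2\sqrt{xy}},\qquad \partial_xK=\frac{x-y}{4x^{3/2}y^{1/2}},
$$

and (7.2) follows. $\square$

### 7.3 Proof of (ii) and (iii)

Take maximizers as in Lemma 3. Their peak values $\mathbf x$ locally maximize $V$ subject to $M=m$. Both gradients tend to $\mathbf 1$, so $\nabla V=\lambda\nabla M$ with $\lambda\to1$.

Put $\varphi=f-\lambda g$ and $t_j=\varphi'(x_j)$. Since $-\varphi''\asymp\varepsilon$,

$$
|t_i-t_j|\asymp\varepsilon|x_i-x_j|. \tag{7.3}
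$$

By (7.2) and the mean value theorem, the Lagrange equations become

$$
t_j=\varepsilon\sum_ic_{ij}(t_j-t_i)-\partial_j(R-\lambda\tilde R),\qquad c_{ij}\asymp1, \tag{7.4}
$$

where $i$ runs over the peaks that share a junction with peak $j$.

*The case $3\mid N$.* Equation (7.4) gives $\max|t_j|\le O(\varepsilon)\max|t_j|$, so all $t_j$ vanish. By (7.3) the $x_j$ are equal, and hence so are the resources at the peaks. Thus $\mathbf m=P^p$.

*The cases $N=5,7$.* The pattern is $Q$ or $PZP$, and $V-\lambda M$ is symmetric in its two variables. Up to $o(1)$, its Hessian divided by $\varepsilon$ is that of $\sqrt x+\sqrt y+\sqrt{x+y}$ or of $2\sqrt x+2\sqrt y$. So it is strictly concave on a fixed square centered at the limit of $\mathbf x$, and has only one critical point there. Hence $x_1=x_2$, and $\mathbf m$ is the pattern. This completes (iii).

*The remaining cases.* We must show that $\mathbf m^0=P^aCP^b$ is balanced. Suppose, after a reflection, that $b\ge a+2$.

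On either arm, let $t^{(k)}$ be the value of $t_j$ in the $k$th block from $C$. If $C=Q$, let $t^{(0)}$ be its value at the nearer peak of $Q$. Solving (7.4) from the outer end inwards gives

$$
|t^{(k)}|\asymp\varepsilon|t^{(k-1)}|
$$

for $k\ge2$, and also for $k=1$ if $C=Q$.

If $C=Z$, then (7.4) at the first block gives $|t^{(1)}|\asymp\delta^{3/4}$. If $C=Q$, then (7.3) and $w'\ne w$ give $|t^{(0)}-t^{(1)}|\asymp\varepsilon$, so $|t^{(0)}|\asymp\varepsilon$. When $a=0$, this last estimate holds at the left peak of $Q$ too, by comparison with $t^{(1)}$ on the right arm. In all cases,

$$
|t^{(k)}|\asymp\delta^\sigma\varepsilon^{k-1}.
$$

The peaks $1$, $n-1$ and $n$ correspond to $k=a$, $b-1$ and $b$. Since $b-1\ge a+1$, (7.3) gives

$$
d:=|x_1-x_n|>0,\qquad |x_{n-1}-x_n|=O(\varepsilon d).
$$

Now move the last block to the front, keeping all peak populations. In (7.1), this only replaces the junction $(x_{n-1},x_n)$ by $(x_n,x_1)$. By (7.2), $V$ increases by an amount $\asymp\delta d^2$, while $M$ changes by $O(\delta^2d^2)$. Both gradients tend to $\mathbf 1$, so we can restore $M=m$ by adjusting one coordinate, at a cost of $O(\delta^2d^2)$ in $V$. The result is an element of $\mathcal M$ with a larger total population. This contradiction proves (ii). $\square$

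### 7.4 Proof of (iv)

Suppose that, along a sequence $\delta\to0$, the pattern $\mathbf m^\circ$ is a local maximizer among distributions with its support. Then $\nabla V=\lambda\nabla M$ at its peak populations. Since $\partial_jM=1+O(\varepsilon^3)$, all the $\partial_jV$ agree up to $O(\varepsilon^3)$. By (3.4), each $x_j$ is within $O(\delta)$ of its weight $w$ or $w'$.

Let $N=3p+1$ with $p\ge3$. Then

$$
\partial_jV=1+\varepsilon/\sqrt w+\partial_jR+O(\varepsilon^3).
$$

The term $\partial_jR$ is $\asymp\delta^{3/4}$ at the two peaks nearest to $Z$ and vanishes at a third peak. This is a contradiction.

Let $N=3p+2$ with $p\ge2$. The definition of $w'$ gives $1/(2\sqrt{w'})+1/(2\sqrt{2w'})=1/\sqrt w$. So at every peak,

$$
\partial_jV=1+\varepsilon/\sqrt w+\delta\,\partial_j\sum_{\rm junctions}K+O(\varepsilon^3).
$$

Consider a junction between $Q$ and a block $P$. By (7.2) and $w'<w$, the third term is negative at the peak on the $Q$ side and positive at the peak on the $P$ side. In both cases its size is $\asymp\delta$. This is again a contradiction, and Theorem 2 is proved. $\square$

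## 8 Discussions

The fragmentation rule has two causes. At order $\sqrt\delta$, the block $(0,w,0)$ makes the best use of the available patches, and Proposition 1 identifies the cheapest way to absorb a remainder modulo $3$. The position of the remainder is then decided by (6.1). The exceptional block lowers the population and raises the adjoint along each arm. Both effects decay by a factor of order $\delta^2$ per block, and the gain from attaching a block is proportional to their product. This accounts for the exponents $4a+\frac34$ and $4a+1$ found in NLY, without computing the terms that precede them.

The exceptional block also shifts the marginal value of resources at nearby peaks. Unless symmetry makes all peaks equivalent, the optimal weights respond to this shift. That is why the explicit weights are exact only for the values of $N$ in Theorem 2(iii).

Our argument gives no explicit value of $\delta_0(N,m)$. For $N\ge3$, it does not describe the maximizers at intermediate diffusion rates.
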